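\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{mythm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\title{\LARGE \bf A Short Convergence Proof for Periodic Off-Policy\\
Mitigation of Insider Threats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insider whose hidden objective changes over time confronts the decision
maker (DM) with an unknown switched affine system. Xu, Chen, Jiang,
Parisini, and Malikopoulos counter such threats by periodic off-policy
learning. Their main theorem states that the optimal gain of each mode is
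learned and that the tracking error decays exponentially up to a constant.
In this paper, we give a short, self-contained proof. We assume finitely
many switches, bounded exploration, a rank condition, a window of
single-mode data in every mode, and a stabilizing initial gain for the
first iteration on such data. The last condition is used in the original
proof but omitted from the original statement, and we show that it is
necessary. Our argument rests on one completion of squares. It needs no
model of mixed-mode data and no logarithmic-norm assumption, and it covers
every stopping tolerance.
\end{abstract}

\section{INTRODUCTION}

An insider belongs to a cooperative team but secretly optimizes a cost of
its own. Xu \emph{et al.}~\cite{xu2025} study an insider with fixed
behavior by adaptive control. In~\cite{xu2026}, the behavior may change at
unknown instants, so that the decision maker (DM) faces an unknown switched
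system. The DM responds by periodically collecting data and running
off-policy iteration from its current gain. The main result,
\cite[Theorem~1]{xu2026}, asserts convergence of the learned gains and
practical exponential stability of the closed loop.

The proof in~\cite{xu2026}, the only one known to us, comes with four
lemmas. Two are quoted: Kleinman's convergence theorem~\cite{kleinman} and
the data-based implementation of Jiang and Jiang~\cite{jiang}. The third
fits a surrogate system to data that straddle a switch, and the fourth
carries stability across the switch by logarithmic norms. Stability is then
derived from one Lyapunov function per mode, a jump inequality for the
moving reference, and a recursion over the switches.

Unknown switched systems have also been treated in discrete
time~\cite{rotulo,eising}. Closest to our analysis is that of Rotulo, De
Persis, and Tesi~\cite[Theorem~2]{rotulo}, for a controller computed by
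semidefinite programming. They divide each dwell interval into a transient
of bounded growth and a period of decay, in the tradition of dwell-time
estimates~\cite{hespanha,zhai}, and we borrow this division.
Heydari~\cite[Theorem~3]{heydari} uses decreasing value functions to prove
stability under an evolving policy, as we do within each mode. Our two
lemmas condense the arguments of~\cite{jiang} and~\cite{kleinman}, together
with the standard residual identity for Newton's method on Riccati
equations (see, e.g.,~\cite{guo}).

In this paper, we combine these ideas into a direct proof whose only
external tools are basic facts on linear systems. Three observations
shorten it. First, a single chain of inequalities, \eqref{eq:chain} below,
gives both convergence of the iteration and a Lyapunov function for the
gains actually applied. Second, a gain computed from mixed data acts for a
bounded time, so the stability estimate needs only its norm. Third, if the
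state is not recentered at each switch, then the affine term and the
exploration signal form one bounded input. The surrogate system, the jump
inequality, and the recursion are no longer needed.

Like the proof in~\cite{xu2026}, ours requires the first single-mode
iteration of each mode to start from a stabilizing gain. We state this
explicitly and prove that the convergence claim fails without it. We also
account for the measurement delay, which~\cite{xu2026} neglects.

The paper proceeds as follows. Section~II recalls the model and the scheme,
Section~III contains the proof, Section~IV compares the hypotheses with
those of~\cite{xu2026}, and Section~V concludes.

\section{The Switched Mitigation Model}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, $\preceq$ for the semidefinite order, $\otimes$ for
the Kronecker product, and $\mu_2(M)=\lambda_{\max}((M+M^\top)/2)$ for the
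logarithmic norm. A gain $\cK$ is \emph{stabilizing} for $(\cA,\cB)$ if
$\cA-\cB\cK$ is Hurwitz.

\subsection{Switched Dynamics}

Let $0=t_0<\dots<t_J<t_{J+1}=\infty$, with
$t_{j+1}-t_j\ge\omega_{\min}$. On the dwell interval $[t_j,t_{j+1})$ we set
$\sigma(t)=j$, and the DM sees
\begin{equation}\label{eq:sys}
\dot\xi=\cA_j\xi+\cB_ju+\bar d_j,\qquad
\xi\in\mathbb R^q,\quad u\in\mathbb R^m.
\end{equation}
The insider's policy is absorbed in $\cA_j$ and $\bar d_j$. We impose no
block structure, so the integral-augmented model of~\cite{xu2026} is
included.

Fix weights $\cQ\succ0$ and $R\succ0$. As in~\cite{xu2026}, each
$(\cA_j,\cB_j)$ is stabilizable, and $\cP_j^\star\succ0$ solves the Riccati
equation
\begin{equation}\label{eq:are}
\cA_j^\top\cP_j^\star+\cP_j^\star\cA_j+\cQ
-\cP_j^\star\cB_jR^{-1}\cB_j^\top\cP_j^\star=0.
\end{equation}
The optimal gain is $\cK_j^\star=R^{-1}\cB_j^\top\cP_j^\star$, and the
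reference is $\xi_j^r=-(\cA_j-\cB_j\cK_j^\star)^{-1}\bar d_j$.

\subsection{Periodic Off-Policy Scheme}

The DM applies $u=-\cK(t)\xi+e$. The exploration signal $e$ is piecewise
continuous with $\|e(t)\|\le\bar e$. For a delay $\tau>0$, define the
increments
\[
y(t)=\xi(t)-\xi(t-\tau),\qquad v(t)=u(t)-u(t-\tau).
\]
The $i$th learning phase occupies $[a_i,b_i]$, where
\[
a_1=\tau,\qquad 0<b_i-a_i\le\zeta_{\max},\qquad a_{i+1}=b_i+\Delta T_\ell,
\]
and $\Delta T_\ell>0$ is the inter-learning interval. Data are recorded on
subintervals $I_1,\dots,I_p$ of $[a_i,b_i]$. Given a gain $\cK$, the
off-policy equations~\cite[(15)]{xu2026} for the unknowns $\cP=\cP^\top$
and $\cL\in\mathbb R^{m\times q}$ are
\begin{multline}\label{eq:data}
\big[y^\top\cP y\big]_{I_l}+\int_{I_l}y^\top(\cQ+\cK^\top R\cK)y\,dt\\
=2\int_{I_l}(v+\cK y)^\top R\cL y\,dt,\qquad l=1,\dots,p,
\end{multline}
where $[\,\cdot\,]_{I_l}$ denotes the change over $I_l$. The gain $\cK(t)$
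is right-continuous and changes only at the instants $b_i$, as specified in
Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Learning phase $i$ of the scheme in~\cite{xu2026}}\label{alg}
\begin{algorithmic}[1]
\STATE Record the data on $[a_i,b_i]$ and set $\cK^0=\cK(a_i)$.
\STATE For $k=0,1,\dots$, let $(\cP^k,\cK^{k+1})$ be the solution
$(\cP,\cL)$ of \eqref{eq:data} with $\cK=\cK^k$.
\STATE Return $\cK(b_i)=\cK^{k+1}$ for the first $k\ge1$ such that
$\|\cP^k-\cP^{k-1}\|<\epsilon$.
\end{algorithmic}
\end{algorithm}

Convergence always refers to the untruncated sequence in line~2. We also
allow $\epsilon=0$, meaning that the limit is returned; this is the
idealization analyzed in~\cite{xu2026}.

Phase $i$ reads the trajectory on the \emph{window} $[a_i-\tau,b_i]$. It is
a \emph{clean} phase of mode $j$ if its window lies in $[t_j,t_{j+1})$. All
other phases are \emph{mixed}. There are finitely many mixed phases, and
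each returns some gain; how this gain is computed will be irrelevant.

\begin{assumption}\label{as:rank}
In each clean phase, the matrix with rows
$\int_{I_l}[(y\otimes y)^\top\ \ (y\otimes v)^\top]\,dt$, $l=1,\dots,p$,
has rank $q(q+1)/2+mq$.
\end{assumption}

\begin{assumption}\label{as:init}
For each $j$, the first clean phase of mode $j$ starts from a gain that is
stabilizing for $(\cA_j,\cB_j)$.
\end{assumption}

\section{Convergence of Off-Policy Mitigation}

In this section, we first analyze one clean phase and then the switched
closed loop.

\subsection{Learning from single-mode data}

Fix a mode and drop its index. For symmetric $\cP$, let
$\Gamma(\cP)=R^{-1}\cB^\top\cP$ and
\[
H(\cP,\cK)=(\cA-\cB\cK)^\top\cP+\cP(\cA-\cB\cK)+\cQ+\cK^\top R\cK.
\]
Completing the square in $\cK$ gives
\begin{multline}\label{eq:square}
H(\cP,\cK)=H(\cP,\Gamma(\cP))\\
+(\cK-\Gamma(\cP))^\top R(\cK-\Gamma(\cP)).
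\end{multline}
We use Lyapunov's theorem in the following two forms.

(L1) If $H(\cP,\cK)\preceq0$, then, because $\cQ\succ0$, the gain $\cK$ is
stabilizing if and only if $\cP\succ0$.

(L2) If $F=\cA-\cB\cK$ is Hurwitz, then $H(\cdot,\cK)$ has a unique zero
$\cP_{\cK}$, the \emph{cost matrix} of $\cK$. For any symmetric $\cP$, the
difference $D=\cP_{\cK}-\cP$ solves $F^\top D+DF=-H(\cP,\cK)$, so
\begin{equation}\label{eq:lyap}
\cP_{\cK}-\cP=\int_0^\infty e^{F^\top t}H(\cP,\cK)e^{Ft}\,dt.
\end{equation}

In particular, \eqref{eq:are} reads $H(\cP^\star,\cK^\star)=0$, so
$\cK^\star$ is stabilizing with cost matrix $\cP^\star$.

\begin{lemma}\label{lem:data}
In a clean phase satisfying Assumption~\ref{as:rank}, \eqref{eq:data} holds
if and only if $H(\cP,\cK)=0$ and $\cL=\Gamma(\cP)$.
\end{lemma}

\begin{proof}
In a clean phase, $\dot y=(\cA-\cB\cK)y+\cB(v+\cK y)$. Put
$Y=\cB^\top\cP-R\cL$ and $X=H(\cP,\cK)+\cK^\top Y+Y^\top\cK$. Writing
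$[y^\top\cP y]_{I_l}$ as the integral of a derivative turns
\eqref{eq:data} into
\[
\int_{I_l}\big(y^\top Xy+2v^\top Yy\big)\,dt=0,\qquad l=1,\dots,p.
\]
As a linear system in $(X,Y)$, this has rank $q(q+1)/2+mq$, so its
solutions are exactly the pairs with $X$ skew-symmetric and $Y=0$. Our $X$
is symmetric. Hence \eqref{eq:data} is equivalent to $X=0$ and $Y=0$, which
is the claim.
\end{proof}

\begin{lemma}\label{lem:iter}
In a clean phase satisfying Assumption~\ref{as:rank}, the iteration is well
defined and $\cK^k\to\cK^\star$ if and only if $\cK^0$ is stabilizing. In
that case $\cP^k\to\cP^\star$, and the phase returns a stabilizing gain
$\cK^+$ with
\begin{equation}\label{eq:out}
\cP^\star\preceq\cP_{\cK^+}\preceq\cP_{\cK^0},\qquad
\|\cP_{\cK^+}\|,\ \|\cK^+\|\le\lambda,
\end{equation}
where $\lambda$ depends only on $\cA,\cB,\cQ,R$, and $\epsilon$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:data}, step $k$ reads $H(\cP^k,\cK^k)=0$ and
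$\cK^{k+1}=\Gamma(\cP^k)$. Let
$G^k=(\cK^k-\cK^{k+1})^\top R(\cK^k-\cK^{k+1})\succeq0$. By
\eqref{eq:square},
\begin{equation}\label{eq:res}
H(\cP^k,\cK)\succeq H(\cP^k,\cK^{k+1})=-G^k\quad\text{for all }\cK.
\end{equation}
Two applications of (L1) give
\[
\cK^k\text{ stabilizing}\ \Leftrightarrow\ \cP^k\succ0\
\Leftrightarrow\ \cK^{k+1}\text{ stabilizing}.
\]
If $\cK^k\to\cK^\star$, then some $\cK^k$ is stabilizing, and hence so is
$\cK^0$.

Conversely, let $\cK^0$ be stabilizing. By induction and (L2), each step
has a unique solution, each $\cK^k$ is stabilizing, and $\cP^k$ is its cost
matrix. Note that $H(\cP^\star,\cK)\succeq0$ for all $\cK$, by
\eqref{eq:square}. Using this and \eqref{eq:res}, apply \eqref{eq:lyap} to
the pairs $(\cP^\star,\cK^{k+1})$, $(\cP^k,\cK^{k+1})$, and
$(\cP^k,\cK^\star)$. We obtain, in this order,
\begin{equation}\label{eq:chain}
\cP^\star\preceq\cP^{k+1}\preceq\cP^k\preceq\cP^\star+c\|G^k\|I,
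\end{equation}
where $c=\int_0^\infty\|e^{(\cA-\cB\cK^\star)t}\|^2dt$. The sequence
$\cP^k$ is monotone and bounded, so it converges. For $k\ge1$,
\[
\|G^k\|\le\|\cB R^{-1}\cB^\top\|\,\|\cP^k-\cP^{k-1}\|^2,
\]
which therefore tends to zero. By \eqref{eq:chain}, $\cP^k\to\cP^\star$,
and thus $\cK^k\to\cK^\star$.

If $\epsilon>0$, the stopping test is eventually met, and at that index
$\|G^k\|\le\|\cB R^{-1}\cB^\top\|\epsilon^2$. Since
$\cK^+=\Gamma(\cP^k)$ and $\cP_{\cK^+}=\cP^{k+1}$, \eqref{eq:chain} gives
\eqref{eq:out}. If $\epsilon=0$, then $\cK^+=\cK^\star$ and \eqref{eq:out}
is immediate.
\end{proof}

\subsection{Convergence analysis}

Define $h=\Delta T_\ell+2\zeta_{\max}+\tau$. We can now prove the main
result.

\begin{mythm}\label{thm:main}
Let Assumptions~\ref{as:rank} and~\ref{as:init} hold, and let
$\epsilon\ge0$. Suppose that
\begin{equation}\label{eq:timing}
\Delta T_\ell<\omega_{\min}-2\zeta_{\max}-\tau,
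\end{equation}
or, more generally, that every mode has a clean phase. Then, in every clean
phase of mode $j$, $\cK^k\to\cK_j^\star$ and $\cP^k\to\cP_j^\star$, for
$j=0,\dots,J$. Furthermore, for some $c_1,\alpha>0$ and $c_2\ge0$, and all
$t\ge0$,
\begin{equation}\label{eq:main}
\|\xi(t)-\xi^r_{\sigma(t)}\|\le
c_1e^{-\alpha t}\|\xi(0)-\xi^r_{\sigma(0)}\|+c_2.
\end{equation}
The constants depend only on the modes, the weights, $\epsilon$, $h$, $J$,
$\bar e$, and a bound $\bar K$ on the norms of $\cK(0)$ and of the gains
returned by mixed phases.
\end{mythm}

\begin{proof}
\emph{Learning.} Let $s_j$ be the end of the first phase with
$a_i\ge t_j+\tau$. Consecutive phases start at most
$\zeta_{\max}+\Delta T_\ell$ apart, so $s_j\le t_j+h$. Under either
hypothesis $s_j<t_{j+1}$. Hence this is the first clean phase of mode $j$,
and all later phases ending before $t_{j+1}$ are clean too. Each of these
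starts from the output of its predecessor. By Assumption~\ref{as:init} and
induction, Lemma~\ref{lem:iter} gives convergence and \eqref{eq:out} in all
of them.

\emph{Decay within a mode.} Fix the run, so that
$M(t)=\cA_{\sigma(t)}-\cB_{\sigma(t)}\cK(t)$ is a given function of time.
Let $\Phi(t,r)$ be the transition matrix of $\dot x=M(t)x$. Let
$\bar\lambda$ be the largest of the constants $\lambda$ over the modes, and
let $\underline\lambda=\min_j\lambda_{\min}(\cP_j^\star)$.

On $[s_j,t_{j+1})$, consider $V=x^\top\cP_{\cK(t)}x$, with cost matrices
taken in mode $j$. By \eqref{eq:out},
$\underline\lambda\|x\|^2\le V\le\bar\lambda\|x\|^2$, and $V$ does not
increase at an update. Between updates,
$\dot V\le-x^\top\cQ x\le-2\alpha V$, where
$\alpha=\lambda_{\min}(\cQ)/(2\bar\lambda)$.

The remaining interval $[t_j,s_j)$ has length at most $h$, and there
\[
\|M(t)\|\le\beta:=\max_j
\big(\|\cA_j\|+\|\cB_j\|\max\{\bar K,\bar\lambda\}\big).
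\]
Thus $\|\Phi(t,r)\|\le\theta e^{-\alpha(t-r)}$ for
$t_j\le r\le t\le t_{j+1}$, where
$\theta=(\bar\lambda/\underline\lambda)^{1/2}e^{(\alpha+\beta)h}\ge1$.

\emph{The closed loop.} Multiplying over at most $J+1$ dwell intervals
gives, with $c_1=\theta^{J+1}$,
\begin{equation}\label{eq:phi}
\|\Phi(t,r)\|\le c_1e^{-\alpha(t-r)},\qquad 0\le r\le t.
\end{equation}
Now $\dot\xi=M(t)\xi+w$, where $w=\bar d_\sigma+\cB_\sigma e$ has norm at
most $\bar w=\max_j(\|\bar d_j\|+\|\cB_j\|\bar e)$. Variation of constants
yields $\|\xi(t)\|\le c_1e^{-\alpha t}\|\xi(0)\|+c_1\bar w/\alpha$. By the
triangle inequality, \eqref{eq:main} holds with
\begin{equation}\label{eq:c2}
c_2=c_1\bar w/\alpha+(1+c_1)\max_j\|\xi_j^r\|,
\end{equation}
as required.
\end{proof}

We next specialize to the setting of~\cite{xu2026}, where the dependence on
$J$ and $\bar K$ disappears. Assumption~3 of that paper is
\begin{equation}\label{eq:a3}
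\begin{gathered}
\mu_2(\cA_j-\cB_j\cK_j^\star)\le-\gamma_j<0,\qquad
\|\cB_{j+1}\|\le\bar B,\\
\|(\cA_{j+1}-\cA_j)-(\cB_{j+1}-\cB_j)\cK_j^\star\|\le\rho_j.
\end{gathered}
\end{equation}
The proof of its theorem also invokes~\cite[Lemma~4]{xu2026}, whose second
part requires
\begin{equation}\label{eq:ball}
\rho_j<\gamma_j,\qquad
\|\hat\cK-\cK_j^\star\|<(\gamma_j-\rho_j)/\bar B
\end{equation}
for each gain $\hat\cK$ returned by a mixed phase whose window contains
$t_{j+1}$. Let $\gamma=\min_j\gamma_j$ and
$\beta_0=\|\cA_0-\cB_0\cK(0)\|$.

\begin{corollary}\label{cor}
Let $\epsilon=0$, let $\cK(0)$ be stabilizing for mode $0$, and let
Assumption~\ref{as:rank}, \eqref{eq:timing}, \eqref{eq:a3}, and
\eqref{eq:ball} hold. Then Assumption~\ref{as:init} holds, and in
Theorem~\ref{thm:main} one can take
\[
\alpha=\gamma(1-h/\omega_{\min}),\qquad c_1=e^{(\beta_0+2\gamma)h},
\]
with $c_2$ given by \eqref{eq:c2}.
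\end{corollary}

\begin{proof}
Assumption~\ref{as:init} holds for mode $0$. If it holds for mode $j$, then
$\cK(t)=\cK_j^\star$ on $[s_j,t_{j+1})$, where therefore
$\mu_2(M)\le-\gamma$. On $[t_{j+1},s_{j+1})$ the gain is $\cK_j^\star$ or
one of the $\hat\cK$, so
\[
\mu_2(M(t))\le-\gamma_j+\rho_j+\bar B\|\cK(t)-\cK_j^\star\|<0.
\]
Hence these $M(t)$ are Hurwitz, and Assumption~\ref{as:init} holds for mode
$j+1$.

An interval $[r,t]$ meets $N\le2+(t-r)/\omega_{\min}$ dwell intervals. Since
$\frac{d}{dt}\|x\|^2\le2\mu_2(M)\|x\|^2$, and $\mu_2(M)\le\beta_0$ on
$[0,s_0)$, we have
$\ln\|\Phi(t,r)\|\le\beta_0h-\gamma(t-r-Nh)$. This gives \eqref{eq:phi}
with the stated constants.
\end{proof}

\section{Comparison and Examples}

In this section, we check that Theorem~\ref{thm:main} retains the full
strength of~\cite[Theorem~1]{xu2026}. It has both conclusions of that
theorem and the same rank condition. The bound $\Delta_r$ on reference
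jumps assumed there is automatic for finite $J$. Four points deserve
comment.

\emph{1) Timing.} The condition in~\cite{xu2026} is
\begin{equation}\label{eq:theirs}
\Delta T_\ell<\omega_{\min}-2\zeta_{\max}-\ln(2\nu)/\gamma,\qquad\nu\ge1.
\end{equation}
That paper assumes $\omega_{\min}\gg\tau$ and treats any phase inside a
dwell interval as clean. This amounts to deleting $\tau$ from $a_1$, the
windows, $h$, and \eqref{eq:timing}. Under this convention our proofs are
unchanged, and \eqref{eq:theirs} implies \eqref{eq:timing} for every
$\nu\ge1$. With the delay retained, the implication holds whenever
$\tau\le\ln(2\nu)/\gamma$.

\emph{2) Initialization.} The statement of~\cite[Theorem~1]{xu2026} lists
\eqref{eq:a3} but not \eqref{eq:ball}. Corollary~\ref{cor} shows that the
hypotheses used in its proof imply Assumption~\ref{as:init}. By
Lemma~\ref{lem:iter}, convergence in the clean phases also implies
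Assumption~\ref{as:init}, so no weaker condition can replace it.

For a general system \eqref{eq:sys}, condition \eqref{eq:a3} alone is not
enough. Take $q=m=J=1$, $\cB_j=\cQ=R=1$, $\cA_0=0$, and $\cA_1=2$. Then
$\cK_0^\star=1$, $\cK_1^\star=2+\sqrt5$, and \eqref{eq:a3} holds with
$\gamma_0=1$, $\gamma_1=\sqrt5$, $\rho_0=2$, and $\bar B=1$. Let
$\cK(0)=1$, and let the switch fall between two windows. Under
Assumption~\ref{as:rank}, the iteration in mode $1$ is
\[
\cK^{k+1}=\frac{1+(\cK^k)^2}{2\cK^k-4},\qquad \cK^0=1.
\]
All later gains are negative, however long the dwell time. They neither
approach $\cK_1^\star$ nor stabilize the system.

\emph{3) Integral action.} In the augmented model of~\cite{xu2026},
\[
\cA_j=\begin{bmatrix}A_j&E\\C&0\end{bmatrix},\qquad
\cB_j=\begin{bmatrix}B_{1,j}\\0\end{bmatrix}.
\]
The lower right block of $\cA_j-\cB_j\cK$ vanishes for every $\cK$, so
$\mu_2(\cA_j-\cB_j\cK)\ge0$. Thus \eqref{eq:a3} cannot hold when an
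integrator is present, and it matters that Theorem~\ref{thm:main} does not
use it.

For instance, take scalar blocks with $A_j\in[0,1]$, $E=0$, and
$C=B_{1,j}=1$, and let $\cQ=I$ and $R=1$. A gain $[k_1\ k_2]$ stabilizes
mode $j$ exactly when $k_1>A_j$ and $k_2>0$. The optimal gain
$\cK_j^\star=[A_j+(A_j^2+3)^{1/2}\ \ 1]$ therefore stabilizes every mode.
If Assumption~\ref{as:rank} and \eqref{eq:timing} hold, $\epsilon=0$,
$\cK(0)$ is stabilizing, and the switches avoid the windows, then
Assumption~\ref{as:init} holds and Theorem~\ref{thm:main} applies.

\emph{4) The offset.} The proof in~\cite{xu2026}, though not the statement,
displays a value of $c_2$ proportional to $\Delta_r$. We do not claim that
formula, which ignores exploration. Indeed, for $J=0$, $\Delta_r=0$, and
$\xi(0)=\xi_0^r$, it would force $y\equiv0$, contrary to
Assumption~\ref{as:rank}.

\section{Concluding Remarks}

In this paper, we derived both guarantees of periodic off-policy mitigation
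from the chain \eqref{eq:chain} and variation of constants. The proof
applies to finitely many switches and bounded exploration, provided that
each mode has clean data of full rank and a stabilizing gain from which to
start. The last requirement cannot be removed for the present algorithm.
Combining the periodic scheme with an iteration that needs no stabilizing
initial gain, such as that of~\cite{wu}, is a natural next step.

\end{document}
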